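# A turnpike theorem for a mean–variance defined contribution pension fund with persistent hidden regimes

Claude

*Autonomous unpublished manuscript*

**Highlights**

- With persistent hidden regimes and a long horizon, the optimal risky fund is nearly independent of the filter over a wide range of beliefs.
- Under a nondegeneracy condition, its limit is the one-period portfolio of a geometric mixture of the regimes.
- The slope of the efficient frontier has an explicit polynomial correction.
- When the mixture is proper, switching with probability of order $\varepsilon$ lowers the growth rate by order $1/\log^2(1/\varepsilon)$.

**Abstract.** We study the multi-period mean–variance problem of a defined contribution pension fund with a risk-free asset and a hidden Markov regime. The fund learns from signals, returns and salaries. The transition probabilities may vary with time and are all of order $\varepsilon$. Under regularity and nondegeneracy conditions, we prove that the optimal risky fund converges as the horizon $T\to\infty$ and $\varepsilon\to0$, at any relative speed. The limit does not depend on the prior. It is the portfolio of the least favourable geometric mixture of the regime densities, which need not be one of the regimes. For $T=O(\log^2(1/\varepsilon))$ we determine $1+S_T^2$, where $S_T$ is the optimal Sharpe ratio, up to a constant factor. For much longer horizons and a proper mixture, switching lowers its growth rate by order $1/\log^2(1/\varepsilon)$. We find the exact constant when the mixture involves two regimes.

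**Keywords:** Imperfect information; Hidden Markov model; Defined contribution pension fund; Turnpike theorem; Efficient frontier

## 1. Introduction

A member of a defined contribution (DC) pension fund invests for several decades without observing the state of the market. Over such a period much can be learned about that state. One may therefore expect a long-horizon fund to follow its estimate of the regime, and to lose little if regimes are persistent. Indeed, for a chain that switches with probability of order $\varepsilon$, the filtering error is only of order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni, 1996).

The multi-period mean–variance problem was solved by Li and Ng (2000), and with observable regimes by Çakmak and Özekici (2006). Zhang et al. (2018) introduced a hidden Markov chain into the DC problem, motivated by its long horizon. They gave recursions for the strategy and the frontier, and found a loss from imperfect information in a four-period example. Their recursions do not show what the fund does, or how much it loses, when the horizon is long.

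In continuous time, mean–variance selection with partial information was treated by Xiong and Zhou (2007), De Franco et al. (2019) and Bäuerle and MacKay (2026). Pohlschmidt and Zhu (2026) study the value of information for exponential utility with a Gaussian prior. These works concern finite horizons. The closest result to ours is that of Bäuerle and Grether (2017). They consider a constant unknown drift with finitely many possible values, all above the interest rate. A long-term investor with power utility then acts as if the best or the worst drift were true. They propose the same analysis for hidden Markov models, and note that explicit formulas are lacking there.

This paper carries out that analysis for the mean–variance criterion and persistent regimes. We assume a risk-free asset, regular observation densities (Assumption 2.1) and a nondegenerate least favourable mixture (Assumption 4.1). With $\Lambda=\log(1/\varepsilon)$, the findings are as follows.

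(i) The optimal risky fund converges to an explicit portfolio $f^*$ as $T\to\infty$ and $\varepsilon\to0$. If at least $\Lambda^2$ periods remain, this holds uniformly over posterior odds up to $\varepsilon^{-\beta}$, for any fixed $\beta<1$. In a bull–bear example, $f^*$ is a short position although the bull regime is the stronger one and has any given prior probability below one.

(ii) If $T=O(\Lambda^2)$, the optimal Sharpe ratio satisfies $1+S_T^2\asymp e^{\gamma T}T^{-c^*}$, with explicit $\gamma$ and $c^*$. An informative salary can make $c^*$ arbitrarily large.

(iii) Suppose the mixture involves at least two regimes. Then $\gamma$ is strictly below the complete information rate. Over horizons much longer than $\Lambda^2\log\Lambda$, switching causes a further loss of exact order $T/\Lambda^2$ in $\log(1+S_T^2)$. For a mixture of two regimes we obtain its constant.

The rate $\gamma$ is an exponent of the type introduced by Chernoff (1952), and it is the elementary part of the analysis. It does not determine the strategy, since a bounded change of the first portfolio alters the value by only a bounded factor. Our contribution is the turnpike theorem and the finer terms.

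The proofs adapt three known ideas. These are the variance-optimal duality (see Černý and Kallsen, 2007), barriers that blow up at a boundary (Lasry and Lions, 1989), and the martingale proof of the Choquet–Deny theorem (Doob et al., 1960).

Section 2 formulates the model and Section 3 reduces it to one with complete information. Section 4 states the main theorems. Sections 5 and 6 give special cases and numerical values, and Section 7 concludes. The proofs are in the appendices.

## 2. Model formulation

### 2.1. Hidden Markov model

The unobservable state $U_t$ is a Markov chain on $\{1,\dots,n\}$. Its initial law $\varphi$ has positive entries. Fix $\kappa\in(0,1]$. The transition probabilities may depend on time, and satisfy
$$\kappa\varepsilon\le q_t(i,j)\le\varepsilon\quad(i\ne j),\qquad 0\le\varepsilon\le 1/(2n).\tag{1}$$
Put $\Lambda=\log(1/\varepsilon)$, with $\Lambda=\infty$ if $\varepsilon=0$.

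Before trading at time $t$, the fund sees a signal $O_t\in\{1,\dots,m\}$. At the end of the period it sees the excess returns $P_t\in\mathbb R^L$ and the salary growth factor $\nu_t>0$. Given the chain, the observations $Y_t=(O_t,P_t,\nu_t)$ are independent, and $Y_t$ has density $p_{U_t}$. All integrals are with respect to the common dominating measure.

Let $R=(\mathbf 1_{\{O=j\}}P)_{j\le m}\in\mathbb R^{mL}$. For $x\in\mathbb R^n$ write $\operatorname{osc}x=\max_i x_i-\min_i x_i$, and set
$$\xi=(\log p_1,\dots,\log p_n)',\qquad D=\operatorname{osc}\xi,\qquad \bar p=\max_ip_i,\qquad \underline p=\min_ip_i .$$

**Assumption 2.1.** Each $p_i$ is positive. In each regime, $\nu$ is square integrable and $(1,R)$ has a positive definite second moment matrix. For some $\theta_0\in(0,1]$,
$$\int(1+|R|^2)e^{\theta_0D}\,\bar p<\infty .$$

This holds, for example, if all signal probabilities are positive and $(P,\log\nu)$ is nondegenerate normal given the regime and the signal.

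### 2.2. Wealth process and portfolio optimization problem

Let $r_t^0>0$ be the deterministic risk-free gross return and $c_t(O_t)$ the contribution rate. Let $\pi_t\in\mathbb R^{mL}$ list the amounts to be invested after each possible signal. Wealth and salary evolve by
$$W_{t+1}=r_t^0\big(W_t+c_t(O_t)s_t\big)+R_t'\pi_t,\qquad s_{t+1}=\nu_ts_t .$$
A strategy is admissible if each $\pi_t$ is a square integrable function of $Y_0,\dots,Y_{t-1}$. The fund solves
$$\min_\pi\operatorname{Var}[W_T]\quad\text{subject to}\quad \mathrm E[W_T]=\zeta .\tag{2}$$

Put $\Gamma_t=\prod_{k=t}^{T-1}r_k^0$, and let $G_T=\sum_t\Gamma_{t+1}R_t'\pi_t$ be the trading gain. The optimal Sharpe ratio is $S_T=\sup_\pi \mathrm E[G_T]/\sqrt{\operatorname{Var}[G_T]}$, with $0/0=0$.

**Remark 2.1.** This is the market of Zhang et al. (2018) with a risk-free asset and time-homogeneous observation laws. Their filter uses the signals only. Here it also uses the returns and salaries that the fund sees.

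## 3. The equivalent problem with complete information

Define $\sigma_t(x)_j=\log\sum_ie^{x_i}q_t(i,j)$ and
$$x_0=\log\varphi,\qquad x_{t+1}=\sigma_t\big(x_t+\xi(Y_t)\big).$$
By Bayes' rule, $\Pr\{U_t=i\mid Y_0,\dots,Y_{t-1}\}$ is proportional to $e^{x_{t,i}}$. Thus $\operatorname{osc}x_t$ is the largest posterior log-odds. From (1),
$$\sigma_t(x)\ge x-2n\varepsilon\mathbf 1,\qquad \operatorname{osc}\sigma_t(x)\le\Lambda+\log(1/\kappa).\tag{3}$$

Call $F:\mathbb R^n\to\mathbb R$ *topical* if it is nondecreasing and $F(x+b\mathbf 1)=F(x)+b$ for all real $b$. For such $F$ let
$$\mathcal BF(x)=\log\min_f\int(1-f'R)^2e^{F(x+\xi)} .$$
Denote the minimizer by $f_F(x)$. Let $\mathrm E_{F,x}$ be expectation under the probability density $(1-f_F(x)'R)^2e^{F(x+\xi)-\mathcal BF(x)}$.

**Lemma 3.1.** *The operator $\mathcal B$ is monotone and preserves topical functions. There is a constant $C$ with $|\mathcal BF-F|+|f_F|\le C$ for all topical $F$. For topical $F,G$ and either sign,*
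$$e^{\pm(\mathcal BG-\mathcal BF)(x)}\le \mathrm E_{F,x}\big[e^{\pm(G-F)(x+\xi)}\big].\tag{4}$$

Define the value functions, indexed by the number of remaining periods, by
$$V_0(x)=\log\sum_ie^{x_i},\qquad V_{k+1}=\mathcal B(V_k\circ\sigma_{T-k-1}).$$
The *optimal risky fund* at time $t$ is $f_t=f_F$ with $F=V_{T-t-1}\circ\sigma_t$.

**Lemma 3.2.** *We have $1+S_T^2=e^{-V_T(\log\varphi)}$. If $S_T>0$, the frontier of (2) has the form*
$$\operatorname{Var}[W_T]=\operatorname{Var}^{\min}+(\zeta-\zeta_{\min})^2/S_T^2,$$
*and the optimal strategy has the form*
$$\Gamma_{t+1}\pi_t=(a_\zeta-\Gamma_tW_t)\,f_t(x_t)+s_t\,k_t(x_t).\tag{5}$$
*Here $a_\zeta$ is a constant, and the salary hedge $k_t$ depends on neither $\zeta$ nor wealth.*

**Proof.** See Appendix A for both lemmas.

## 4. The optimal investment strategy and efficient frontier for long horizons

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $e_i$. For $\alpha\in\Delta$ define the unnormalized geometric mixture $p_\alpha=\prod_ip_i^{\alpha_i}$ and
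$$H(\alpha)=\log\min_f\int(1-f'R)^2p_\alpha .$$
Let $f(\alpha)$ be the minimizer. Let $\mathrm E_\alpha$ be expectation under the density $(1-f(\alpha)'R)^2p_\alpha e^{-H(\alpha)}$. By Assumption 2.1 and dominated convergence, $H$ and $f(\cdot)$ are $C^3$ on $\Delta$.

**Assumption 4.1.** The function $H$ has a unique maximizer $\alpha^*$, with support $J$. The quadratic form $M=-\nabla^2H(\alpha^*)$ is positive definite on
$$\mathcal T=\{h:\mathbf 1'h=0,\ h_i=0\text{ for }i\notin J\}.$$
For $i\notin J$, the derivative of $H$ at $\alpha^*$ in the direction $e_i-\alpha^*$ is negative.

This is the usual second order condition at the maximum. We do not assume that $H$ is concave. Write $\mathrm E_*=\mathrm E_{\alpha^*}$, let $\Sigma(h)=\mathrm E_*[(h'\xi)^2]$ for $h\in\mathcal T$, and put
$$f^*=f(\alpha^*),\qquad\gamma=-H(\alpha^*),\qquad c^*=\tfrac12\operatorname{tr}(M^{-1}\Sigma),\qquad \lambda^*=\max_{j\ne k\in J}\frac{\pi^2\,\Sigma(e_j-e_k)^2}{8\,M(e_j-e_k)} .$$
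If $|J|=1$, set $c^*=\lambda^*=0$. The constants below do not depend on $T$, on $\varepsilon$, or on the matrices satisfying (1).

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, and fix $\beta\in(0,1)$. There are $C,\delta>0$ such that, for all $t<T$ and with $\ell=\min\{\sqrt{T-t},\Lambda\}$,*
$$|f_t(x)-f^*|\le C\ell^{-\delta}\qquad\text{whenever}\quad\operatorname{osc}x\le\beta\ell .$$
*In particular, at each fixed date and after each fixed observation history, the optimal risky fund tends to $f^*$ as $T\to\infty$ and $\varepsilon\to0$.*

**Proof.** See Appendix C.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold. Then $c^*\ge(|J|-1)/2$, and the following statements hold.*

*(a) There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $T\ge1$,*
$$-C\big(1+T/\Lambda^2\big)\le\log(1+S_T^2)-\gamma T+c^*\log T\le C(1+\varepsilon T).$$

*(b) Suppose $|J|\ge2$, so that $\lambda^*>0$. As $\varepsilon\downarrow0$ and $T/(\Lambda^2\log\Lambda)\to\infty$,*
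$$\log(1+S_T^2)\le\gamma T-(\lambda^*+o(1))\,T/\Lambda^2 .$$
*If $|J|=2$, this holds with equality.*

**Proof.** See Appendix D.

**Remark 4.1.** By (3), the log-odds never exceed $\Lambda+O(1)$ after the first period. For long horizons, Theorem 4.1 covers all but an arbitrarily small fraction of this range. It says nothing about the extreme beliefs reached after a long stay in one regime. For $|J|\ge3$, Theorem 4.2 gives the order of the switching loss but does not identify its constant.

**Remark 4.2.** Proper mixtures arise from the quadratic criterion. Replace $(1-f'R)^2$ in the definition of $H$ by a loss that is log-convex in $f$, such as $e^{-f'R}$ or $(1+f'R)^{-b}$ with $b>0$. Hölder's inequality, applied to an average of portfolios, then gives $H(\alpha)\le\sum_i\alpha_iH(e_i)$. The maximum is thus attained at an actual regime, in line with Bäuerle and Grether (2017).

## 5. Some special cases

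### 5.1. The case of observable regimes

If $U_t$ is observed, backward induction gives $(1+S_T^2)^{-1}=\mathrm E\prod_{t<T}e^{H(e_{U_t})}$. Hence
$$\log(1+S_T^2)=\gamma^{c}T+O(1+\varepsilon T),\qquad \gamma^c=-\max_iH(e_i).$$
If $|J|\ge2$, then $\gamma<\gamma^c$. The loss from imperfect information is then exponential in $T$, however persistent the regimes are.

### 5.2. The case of a bull and a bear market

Take one risky asset, with excess return $N(\mu_1,1)$ in the bull regime and $N(-\mu_2,1)$ in the bear regime. There is no signal, and salary growth is independent of the regime and the return. Suppose
$$0<\mu_2\le\mu_1\le0.48,\qquad \frac{\mu_1-\mu_2}2<\frac{\mu_2(1-\mu_2^2)}{1+\mu_2^2}.$$
With $\mu=\alpha_1\mu_1-\alpha_2\mu_2$, completing the square gives
$$-H=\tfrac12(\mu_1-\mu)(\mu+\mu_2)+\log(1+\mu^2).$$
Its second derivative in $\mu$ is $(1-4\mu^2-\mu^4)/(1+\mu^2)^2>0$. So Assumption 4.1 holds with $|J|=2$, and the maximizer $\mu_*$ of $H$ solves
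$$\frac{\mu_*(1-\mu_*^2)}{1+\mu_*^2}=-\frac{\mu_1-\mu_2}{2}.$$
Under $\mathrm E_*$ the return has variance $(1+3\mu_*^4)/(1+\mu_*^2)^2$. Therefore
$$f^*=\frac{\mu_*}{1+\mu_*^2},\qquad c^*=\frac{1+3\mu_*^4}{2(1-4\mu_*^2-\mu_*^4)},\qquad \lambda^*=\frac{\pi^2c^*(\mu_1+\mu_2)^2(1+3\mu_*^4)}{4(1+\mu_*^2)^2}.\tag{6}$$
If $\mu_1>\mu_2$, then $f^*<0$ for every positive prior.

### 5.3. The case of an informative salary

Let $\mu_1=\mu_2>0$. Given the regime, let $\log\nu$ be normal and independent of the return. Its variance is the same in both regimes, and its two means are $2b$ standard deviations apart. Then
$$-H=\tfrac12(\mu_1^2+b^2)(1-\mu^2/\mu_1^2)+\log(1+\mu^2),$$
which is concave in $\mu^2$. If $\mu_1^2+b^2<2\log(1+\mu_1^2)$, Assumption 4.1 holds with $\mu_*=0$, and
$$f^*=0,\qquad\gamma=\frac{\mu_1^2+b^2}2,\qquad c^*=\frac{\mu_1^2+b^2}{2(\mu_1^2-b^2)},\qquad\lambda^*=\frac{\pi^2(\mu_1^2+b^2)^2}{2(\mu_1^2-b^2)} .$$
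As the parameters vary, $c^*$ takes every value in $[1/2,\infty)$.

## 6. Numerical analysis

Table 1 evaluates the formulas of Section 5.2 for $\mu_2=0.2$, so that $\gamma^c=0.0392$.

**Table 1.** Long-horizon constants in the bull–bear market.

| $\mu_1$ | Fund if the bull regime is known | $f^*$ | $\gamma$ | $\gamma/\gamma^c$ | $c^*$ | $\lambda^*$ |
|---|---|---|---|---|---|---|
| 0.2 | 0.192 | 0 | 0.0200 | 0.51 | 0.500 | 0.197 |
| 0.3 | 0.275 | −0.050 | 0.0287 | 0.73 | 0.505 | 0.310 |
| 0.4 | 0.345 | −0.101 | 0.0349 | 0.89 | 0.522 | 0.454 |

In the symmetric market about half of the growth rate is lost. A stronger bull regime reduces this loss, but makes the limiting position more negative. These values are limits, and convergence in $\varepsilon$ is logarithmic, so they should not be read as a calibration.

## 7. Conclusion

Under Assumptions 2.1 and 4.1, the long-horizon mean–variance fund in a persistent hidden Markov market is governed by a single geometric mixture of the regimes. The mixture gives the limiting risky fund. Two quadratic forms at the mixture give the polynomial correction to the frontier and, when it involves two regimes, the exact cost of switching. The switching constant for larger mixtures and the case of a degenerate maximizer remain open.

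## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** The first assertion is immediate. For topical $F$,
$$\underline p\le e^{F(x+\xi)-F(x)}\le\bar p.\tag{A.1}$$
So the second moment matrices of $(1,R)$ under these weights lie in a compact convex set of positive definite matrices. On that set the logarithm of the minimum and the minimizer are bounded Lipschitz functions of the matrix. This gives the second assertion.

For the plus sign in (4), use $f_F(x)$ in the problem defining $\mathcal BG(x)$. For the minus sign, the normal equations give
$$e^{\mathcal BF(x)}=\int(1-f_G'R)(1-f_F'R)e^{F(x+\xi)}.$$
By the Cauchy–Schwarz inequality, $e^{2\mathcal BF(x)}\le e^{\mathcal BG(x)+\mathcal BF(x)}\,\mathrm E_{F,x}[e^{(F-G)(x+\xi)}]$. ∎

**Proof of Lemma 3.2.** For a constant $a$ let $X_t=a-\Gamma_tW_t$. Then
$$X_{t+1}=X_t-\Gamma_tc_t(O_t)s_t-\Gamma_{t+1}R_t'\pi_t .$$
The conditional density of $Y_t$ is $e^{V_0(x_{t+1})-V_0(x_t)}$. By backward induction, the conditional minimum of $\mathrm E[X_T^2]$ at time $t$ is a quadratic form in $(X_t,s_t)$ whose coefficients are bounded functions of $x_t$. The coefficient of $X_t^2$ is $e^{V_{T-t}(x_t)-V_0(x_t)}$, and the minimizer has the form (5).

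Taking $s_0=0$ and $X_0=1$ gives $\min\mathrm E[(1-G_T)^2]=e^{V_T(\log\varphi)}$. Minimizing first over multiples of a given $G_T$ shows that this equals $1/(1+S_T^2)$.

For general $s_0$, the function $Q(a)=\min\mathrm E[(W_T-a)^2]$ is quadratic with leading coefficient $1/(1+S_T^2)$. If $S_T>0$, Lagrange duality gives the value of (2) as $\max_a\{Q(a)-(\zeta-a)^2\}$, and the maximizer is $a_\zeta$. This value is quadratic in $\zeta$ with leading coefficient $1/S_T^2$. ∎

## Appendix B. An upper bound for the value function

Let the columns of $A$ be an $M$-orthonormal basis of $\mathcal T$. Put $z=A'x$ and $\chi=A'\xi$. Then $|\chi|\le CD$ and $c^*=\frac12\mathrm E_*|\chi|^2$. For $\alpha^*+Au\in\Delta$,
$$\big|H(\alpha^*+Au)+\gamma+|u|^2/2\big|\le C_0|u|^3.\tag{B.1}$$
Applying (4) to linear functions gives $H(\alpha^*+Au)+\gamma\ge-\log\mathrm E_*e^{-u'\chi}$. Expanding at $u=0$, we get $\mathrm E_*\chi=0$ and $\mathrm E_*[\chi\chi']\ge I$. Hence $\Sigma\ge M$ and $c^*\ge(|J|-1)/2$.

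Every $\alpha\in\Delta$ has a unique representation $\alpha=\alpha^*+Au+\sum_{i\notin J}\alpha_i(e_i-\alpha^*)$. Put $r=|u|$ and $a=\sum_{i\notin J}\alpha_i$. Both are bounded. For $C_0$ large and $\delta_0>0$ small,
$$-\gamma-H(\alpha)\ge\max\{r^2/2-C_0r^3,\ \delta_0r^2\}+3\delta_0a.\tag{B.2}$$
Near $\alpha^*$ this follows from (B.1) and Assumption 4.1. Elsewhere the left side is bounded below by a positive constant, and the right side can be made uniformly small.

Fix $\eta\in(0,1/2)$ and a finite $\Lambda'$. Put
$$\bar M=\max_{j,k\in J}M(e_j-e_k),\qquad\varrho=(1-\eta)\Lambda'/\sqrt{\bar M},\qquad\tau_t=\min\{\delta_0t,\eta\Lambda'/8\}.$$
Note that $|z|<\varrho$ implies $|x_j-x_k|<(1-\eta)\Lambda'$ for $j,k\in J$. Define the convex barrier
$$B(\omega)=\frac{b_\eta}{\eta}\Big(\cos\frac{\pi|\omega|}2\Big)^{-\eta}\quad(|\omega|<1),\qquad b_\eta=\frac{2c^*(1+2\eta)}{1-\eta},$$
with $B=\infty$ elsewhere. With $d=1-|\omega|$, we have $|\nabla^2B|\le Cd^{-2-\eta}$, and $|\nabla B|\ge C^{-1}d^{-1-\eta}$ for $d\le1/2$. Therefore
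$$\lambda_\eta=\frac{\bar M}{2(1-\eta)^2}\sup_{|\omega|<1}\Big\{\mathrm E_*[\chi'\nabla^2B\,\chi]-(1-\eta)|\nabla B|^2\Big\}$$
is finite and nonnegative.

If $|J|=2$, write $\mathsf t=\tan(\pi\omega/2)$. The expression in braces is at most
$$\tfrac12\pi^2c^*b_\eta(1+\mathsf t^2)^{\eta/2}(1-\eta\mathsf t^2)\le\tfrac12\pi^2c^*b_\eta,$$
with equality at $\omega=0$. In that case $\lambda_\eta\to\pi^2(c^*)^2\bar M/2=\lambda^*$ as $\eta\to0$.

For constants $K,\theta>0$ define
$$w_t(x)=\alpha^{*\prime}x+\frac{|z|^2}{2t}+\frac{K|z|^3}{t^2}+B(z/\varrho)+\sum_{i\notin J}e^{\theta(x_i-\alpha^{*\prime}x-\tau_t)} .$$
If $|J|=1$, omit all terms involving $z$, $\chi$ or $B$, and take $d=1$ and $\lambda_\eta=0$.

**Lemma B.1.** *For each $\eta$ there are $K,\theta,\Lambda_0,C$ with the following property. Let $\Lambda'\ge\Lambda_0$. Let $F_0$ be topical with $F_0(0)\le0$, and let $F_t=\mathcal B(F_{t-1}\circ\sigma^{(t)})$. Here $\sigma^{(t)}$ is defined like $\sigma_t$, from any matrix with diagonal entries in $(0,1]$ and other entries in $[0,e^{-\Lambda'}]$. Then for all $t\ge1$,*
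$$F_t\le w_t-\gamma t+c^*\log t+C+t\big(\lambda_\eta\Lambda'^{-2}+C\Lambda'^{-3}\big).$$

**Proof.** In this proof write $\Lambda$ for $\Lambda'$. We choose $K$, $\theta$, a threshold $d_0$ and $\Lambda_0$, in this order. First, $F_1(x)\le\max_ix_i+C\le w_1(x)+C$. So it suffices to show, for $t\ge2$, that $F_{t-1}\le w_{t-1}$ implies
$$F_t\le w_t-\gamma+c^*/t+\lambda_\eta\Lambda^{-2}+C(t^{-3/2}+\Lambda^{-3}).\tag{B.3}$$

*Step 1: reduction to points with gradient in $\Delta$.* If $w_t(x)<\infty$, then $w_t$ has compact sublevel sets on $\{y\ge x\}$. At a minimizer $y$ over this orthant, the partial derivatives are nonnegative and sum to one. Also $F_t(x)\le F_t(y)$ and $w_t(y)\le w_t(x)$. So we need to prove (B.3) only at points $x$ with $\alpha:=\nabla w_t(x)\in\Delta$.

At such a point put $v=|z|/t$ and $\omega=z/\varrho$. The terms in $z$ have gradients pointing in the same direction. Hence
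$$r=r_1+r_2,\qquad r_1=v+3Kv^2,\qquad r_2=|\nabla B(\omega)|/\varrho .$$
For $i\notin J$ we have $\alpha_i=\theta e^{\theta(x_i-\alpha^{*\prime}x-\tau_t)}$.

*Step 2: the gain from $H$.* Let $g=v^2/2+2Kv^3$ and $\Theta=Kv^3+(9K^2v^4+r_2^2)/2$. Then
$$r^2/2-g\ge\Theta,\qquad r^3\le9v^3+9r(9K^2v^4+r_2^2)\le\max\{9/K,18r\}\,\Theta .$$
Put $r_0=\eta/(36C_0)$ and take $K\ge18C_0/\eta$. For $r\le r_0$ we obtain
$$r^2/2-C_0r^3-g\ge C_0r^3+(1-\eta)r_2^2/2 .$$
For $r>r_0$ and $K$ large, $g\le vr_1\le r^{3/2}/\sqrt{3K}\le\delta_0r^2/2$. By (B.2), there is $\delta_1>0$ such that
$$H(\alpha)+g\le-\gamma-3\delta_0a-\delta_1r^3-\delta_1r_2^2 .\tag{B.4}$$
If $r_2^2\le\delta_0r_0^2/2$, the last term may be replaced by $-(1-\eta)r_2^2/2$.

*Step 3: switching and Taylor expansion.* Let $F=F_{t-1}\circ\sigma^{(t)}$ and $\mathcal G=\{|\chi|\le\varrho d/2,\ D\le\eta\Lambda/4\}$. For $i\notin J$, the bound $\alpha_i\le1$ gives $x_i\le\alpha^{*\prime}x+\eta\Lambda/4$ when $\Lambda$ is large. So on $\mathcal G$ the point $y=x+\xi$ satisfies $\max_iy_i-\min_{j\in J}y_j\le(1-\eta/2)\Lambda$.

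Put $\varepsilon_1=ne^{-\eta\Lambda/2}$. Then $\sigma^{(t)}(y)\le\tilde y$, where
$$\tilde y_j=y_j+\varepsilon_1\quad(j\in J),\qquad e^{\tilde y_i}=e^{y_i}+\varepsilon_1e^{\alpha^{*\prime}y}\quad(i\notin J).$$
Since $A'\tilde y=A'y$, for $\theta\le1$ we get $F(y)\le w_{t-1}(\tilde y)\le w_{t-1}(y)+\varepsilon_1+n\varepsilon_1^\theta$.

Now apply Taylor's formula to each term of $w_{t-1}(x+\xi)$. The two polynomial terms are at most their value at $(t,x)$, plus the linear term in $\chi$, plus
$$g+|\chi|^2/(2t)+C(1+D^3)(v/t+t^{-2}).$$
For the barrier, expand to second order if $d>d_0$, and to first order otherwise. For the exponentials, use $0\le\tau_t-\tau_{t-1}\le\delta_0$. On $\mathcal G$ this yields
$$Z:=F(x+\xi)-w_t(x)-g-\delta_0a-\alpha'\xi\le\rho_0+\rho_1,$$
where, with $E=\varrho^{-2}d^{-2-\eta}\mathbf 1_{\{d\le d_0\}}$,
$$\rho_0=\frac{|\chi|^2}{2t}+\frac{\chi'\nabla^2B(\omega)\chi}{2\varrho^2}\mathbf 1_{\{d>d_0\}},$$
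$$\rho_1=C(1+D^3)\big(r/t+t^{-2}+\Lambda^{-3}+E\big)+\theta a(D+\delta_0)^2e^{\theta(D+\delta_0)}.$$
Markov's inequality gives $\int_{\mathcal G^c}(1+|R|^2)\bar p\le C(\Lambda^{-3}+E)$. The constants multiplying $E$ do not depend on $d_0$.

*Step 4: integration.* Step 3 with $0$ in place of $\xi$ gives $F(x)\le w_t(x)+C$. By (A.1), $p_\alpha e^Z\le C\bar p$ everywhere, with $C$ independent of $\theta$ and $d_0$. Splitting a positive $Z$ at $\min\{Z,\rho_0\}$, we obtain
$$p_\alpha e^Z\le p_\alpha(1+\rho_0)+C\bar p\,(\rho_0^2+\rho_1+\mathbf 1_{\mathcal G^c}).$$
Use the portfolio $f(\alpha)$ in $\mathcal BF(x)$. Choose $\theta\le\theta_0/2$ so small that the last term of $\rho_1$ contributes at most $\delta_0a$. Then
$$F_t(x)\le w_t(x)+g+H(\alpha)+2\delta_0a+\mathrm E_\alpha\rho_0+C\big(r/t+t^{-2}+\Lambda^{-3}+E\big).$$
Moreover $\mathrm E_\alpha\rho_0\le\mathrm E_*\rho_0+C(r+a)(t^{-1}+\Lambda^{-2})$. Since $a\le1$, Young's inequality gives
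$$C(r+a)(t^{-1}+\Lambda^{-2})\le\delta_1r^3+\delta_0a+C'(t^{-3/2}+\Lambda^{-3}).$$

For $d\le d_0\le1/2$ we have $r_2^2\ge C^{-1}d^{-\eta}E$. Choose $d_0$ so that $\delta_1r_2^2$ absorbs the term $CE$. Then (B.4) gives (B.3) when $d\le d_0$. For $d>d_0$ we have $r_2=O(1/\Lambda)$. The improved form of (B.4) and the definition of $\lambda_\eta$ again give (B.3). ∎

## Appendix C. Proof of Theorem 4.1

By shifting time we may take $t=0$. Since $f_0$ is bounded, we may assume that $\ell$ is large. Fix $x^0$ with $\operatorname{osc}x^0\le\beta\ell$. Put $\beta'=(1+\beta)/2$, $N=\lfloor\sqrt\ell\rfloor$ and
$$u_k(x)=V_k(x)-\alpha^{*\prime}x+\gamma k .$$
Note that $|u_k(x)-u_k(y)|\le\operatorname{osc}(x-y)$.

*Step 1: the value function is almost affine.* We show that for some number $\bar u$,
$$|u_k(x)-\bar u|\le C\log^2\ell\qquad\text{if }T-N-1\le k\le T\text{ and }\operatorname{osc}x\le\beta'\ell.\tag{C.1}$$

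Apply Lemma B.1, with $\eta=1/4$, to $F_s=V_{k+s}(y+\cdot)-V_k(y)$. The translation multiplies $q(i,j)$ by $e^{y_i-y_j}$. So there is $\delta_2\in(0,1)$ such that
$$u_{k+s}(x)\le u_k(y)+C\big(1+\log s+s/\Lambda'^2\big)\tag{C.2}$$
whenever $\Lambda_0\le\Lambda'\le\Lambda-\operatorname{osc}y$ and $\operatorname{osc}(x-y)\le\delta_2\min\{\sqrt s,\Lambda'\}$. In the other direction, (3) and the monotonicity of $\mathcal B$ give
$$\inf u_{k+1}\ge\inf\{u_k(y):\operatorname{osc}y\le\Lambda+\log(1/\kappa)\}-2n\varepsilon .\tag{C.3}$$

We claim that there is $k_1$ with $\ell^2\le T-k_1\le C\ell^2$ and
$$u_{k_1}(0)\le\inf u_k+C\log^2\ell\qquad(k_1<k\le T).\tag{C.4}$$
Let $C_2$ be a large constant. If $T\le C_2\Lambda^2$, take $k_1=0$. Then (C.4) follows from (C.3), since $u_0\ge0$, $u_0(0)=\log n$ and $\varepsilon T\le C$.

Otherwise $\ell=\Lambda$. Put $k_0=T-\lceil C_2\Lambda^2\rceil$. Take a minimizer on the right of (C.3) for $k=k_0$, and move it a bounded distance towards $0$. This gives $y_0$ with $\operatorname{osc}y_0\le\Lambda-\Lambda_0$ and $u_{k_0}(y_0)\le\inf u_k+C$ for $k_0<k\le T$.

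Given $y_j$, let $\Lambda'_j=\Lambda-\operatorname{osc}y_j$. Let $y_{j+1}$ be the point on the segment from $y_j$ to $0$ with oscillation $(\operatorname{osc}y_j-\delta_2\Lambda'_j)^+$. Apply (C.2) with $\Lambda'=\Lambda_j'$ and $s=\lceil(\Lambda_j')^2\rceil$, at a cost of at most $C\log\Lambda$. Since $\Lambda'_{j+1}=\min\{\Lambda,(1+\delta_2)\Lambda_j'\}$, we reach oscillation zero in $O(\log\Lambda)$ moves. These use at most $C_3\Lambda^2$ periods, with $C_3$ independent of $C_2$. Taking $C_2=C_3+1$ proves the claim.

Now let $(k,x)$ be as in (C.1). Join $(k_1,0)$ to $(k,x)$ by a large fixed number of nearly equal moves, and apply (C.2) with $\Lambda'=(1-\beta')\ell$. This gives $u_k(x)\le u_{k_1}(0)+C\log\ell$. Together with (C.4), it proves (C.1) with $\bar u=u_{k_1}(0)$.

*Step 2: removal of the first switches.* Suppose topical $F,G$ satisfy $|F-G|\le b\,e^{\theta_0\operatorname{osc}x}$ everywhere. Then
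$$|\mathcal BF-\mathcal BG|+|f_F-f_G|\le Cb\,e^{\theta_0\operatorname{osc}x}.$$
If $s:=be^{\theta_0\operatorname{osc}x}\ge1$, this follows from Lemma 3.1. If $s<1$, use $|e^{F(x+\xi)}-e^{G(x+\xi)}|\le s\,e^{\theta_0D}\bar p\,e^{F(x)+1}$ and the Lipschitz property noted after (A.1). We also have $|\sigma_k(x)-x|\le C(\varepsilon e^{\operatorname{osc}x})^{\theta_0}$.

Define $F_{N+1}=V_{T-N-1}$ and $F_k=\mathcal BF_{k+1}$ for $0\le k\le N$. By induction, for $\operatorname{osc}x\le\beta'\ell$,
$$|V_{T-k}(x)-F_k(x)|+|f_0(x)-f_{F_1}(x)|\le C^{N+2}\varepsilon^{\theta_0(1-\beta')}\le C/\ell.\tag{C.5}$$

*Step 3: two submartingales.* Define an auxiliary process by $x^{k+1}=x^k+\xi(Y^k)$, where $Y^k$ has the conditional law corresponding to $\mathrm E_{F_{k+1},x^k}$. Write $\tilde{\mathrm E}$ for its expectation. For $k\le N$ set
$$g_k(y)=\exp\{F_{k+1}(x^k+\xi(y))-F_k(x^k)\},\qquad g^*=e^\gamma p_{\alpha^*}.$$
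The operator $\mathcal B$ commutes with translations. Apply (4) with $F=F_{k+1}$ and $G=F_{k+2}(\cdot+\xi(y))$. It shows that for every $y$,
$$g_k(y)\ \text{ and }\ 1/g_k(y)\ \text{ are both submartingales.}\tag{C.6}$$

The functions $g_k$ and $g^*$ lie in the convex class $\{g: C^{-1}\underline p\le g\le C\bar p\}$. In this class $|\log(g/g^*)|\le C+D$. Let $f[g]$ minimize $\int(1-f'R)^2g$, and put
$$I_j(g)=\int(1-f[g]'R)^2g\,\log^j(g/g^*),\qquad\|g\|^2=\int(1+|R|^2)(1+D^2)\,g^2/\bar p .$$
The norm is bounded on the class. For $j\le2$, the derivative of $g\log^j(g/g^*)$ in $g$ is at most $C(1+D^2)$ in absolute value. Hence $f[\cdot]$, $I_1$ and $I_2$ are bounded and Lipschitz for this norm.

Let $N_1=\lfloor N^{1/3}\rfloor$. Since $g_k(y)$ is a positive submartingale,
$$\tilde{\mathrm E}\|g_l-g_k\|^2\le\tilde{\mathrm E}\|g_l\|^2-\tilde{\mathrm E}\|g_k\|^2\qquad(l\ge k).$$
The interval $[0,N]$ contains $N_1^2$ consecutive blocks of length $N_1$. So one of them, say $[k,k+N_1]$, satisfies
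$$\tilde{\mathrm E}\|g_l-g_k\|^2\le C/N_1^2\qquad(k\le l\le k+N_1).\tag{C.7}$$
Fix this $k$.

*Step 4: $I_2(g_k)$ is small.* Let $Z_l=F_l(x^l)-\alpha^{*\prime}x^l+\gamma(T-l)-\bar u$ and $\bar D=\sum_{l<N}D(Y^l)$. The conditional densities of the $Y^l$ are at most $C(1+|R|^2)\bar p$, so $\tilde{\mathrm E}\bar D^4\le CN^4\le C\ell^2$. By (C.1) and (C.5),
$$|Z_l|\le C\log^2\ell+\bar D\,\mathbf 1_{\{\bar D>(\beta'-\beta)\ell\}}\qquad(l\le N).$$
Hence $\tilde{\mathrm E}Z_l^2\le C\log^4\ell$.

The increment $Z_{l+1}-Z_l=\log(g_l/g^*)(Y^l)$ has conditional moments $I_1(g_l)$ and $I_2(g_l)$. Summing over $k\le l<k+N_1$,
$$Z_{k+N_1}-Z_k=N_1I_1(g_k)+\sum_l\big[Z_{l+1}-Z_l-I_1(g_l)\big]+\sum_l\big[I_1(g_l)-I_1(g_k)\big].$$
The first two terms are orthogonal, and the third is bounded in $L^2$ by (C.7). Therefore
$$N_1^2\,\tilde{\mathrm E}[I_1(g_k)^2]+\sum_l\tilde{\mathrm E}\big[I_2(g_l)-I_1(g_l)^2\big]\le C\log^4\ell .$$
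By (C.7) we may replace each $g_l$ by $g_k$ at a bounded total cost. It follows that
$$\tilde{\mathrm E}I_2(g_k)\le CN_1^{-1}\log^4\ell\le C\ell^{-1/7}.\tag{C.8}$$

*Step 5: return to time zero.* Let $(\hat f,\hat g)$ be either $(f[g],g)$ or $(f^*,g^*)$. Subtracting the two normal equations gives $|f[g]-f^*|\le C\int|R|\,|1-\hat f'R|\,|g-g^*|$. For $b\ge0$, the ratios $g/g^*$ and $g^*/g$ are at most $Ce^b$ on $\{D\le b\}$. Thus
$$|f[g]-f^*|\le Ce^b\Big(\int_{D\le b}(1-\hat f'R)^2\hat g\log^2(g/g^*)\Big)^{1/2}+Ce^{-\theta_0b}.\tag{C.9}$$
Take the first choice and optimize over $b$. This gives $|f[g]-f^*|^2\le CI_2(g)^{\theta_1}$, where $\theta_1=\theta_0/(1+\theta_0)$.

Both parts of (C.6), together with $\log s\le s-1$, give
$$|\log(g_0/g^*)|\le Ce^b\,\tilde{\mathrm E}|\log(g_k/g^*)|\qquad\text{on }\{D\le b\}.$$
Use also $(1-f^{*\prime}R)^2\le2(1-f[g_k]'R)^2+2|f[g_k]-f^*|^2|R|^2$, Jensen's inequality and (C.8). We obtain
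$$\int_{D\le b}(1-f^{*\prime}R)^2g^*\log^2(g_0/g^*)\le Ce^{3b}\,\tilde{\mathrm E}\big[I_2(g_k)+|f[g_k]-f^*|^2\big]\le Ce^{3b}\ell^{-\theta_1/7}.$$
Insert this into (C.9) with the second choice, and let $b$ be a small multiple of $\log\ell$. Then $|f[g_0]-f^*|\le C\ell^{-\delta}$ for some $\delta\in(0,1)$. Since $f[g_0]=f_{F_1}(x^0)$, inequality (C.5) proves the bound in the theorem.

Finally, $\operatorname{osc}\sigma_t(x)\le\operatorname{osc}x+3n\varepsilon$. So $\operatorname{osc}x_t$ stays bounded for a fixed date and history, which gives the last assertion. ∎

## Appendix D. Proof of Theorem 4.2

The inequalities $c^*\ge(|J|-1)/2$ and $\Sigma\ge M$ were proved in Appendix B. By Lemma 3.2, it remains to estimate $V_T(\log\varphi)$.

*Upper bounds.* Apply Lemma B.1 to $F_t=V_t-\log n$ with $\Lambda'=\Lambda$, or let $\Lambda'\to\infty$ if $\varepsilon=0$. For small $\varepsilon$, the value $w_T(\log\varphi)$ is bounded. This proves the left inequality in (a). In the limit of (b) we have $\log T=o(T/\Lambda^2)$. So for $|J|=2$, letting $\eta\to0$ proves the reverse inequality in (b).

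*A one-step lower bound.* Let $w$ be convex, differentiable and topical. Put $\alpha=\nabla w(x)$ and $\rho=w(x+\xi)-w(x)-\alpha'\xi\ge0$. Compare $w$ with its tangent plane in (4), and use $e^{-\rho}\le1-\rho+\rho^2/2$. This gives
$$\mathcal Bw(x)\ge w(x)+H(\alpha)+\mathrm E_\alpha\rho-\tfrac12\mathrm E_\alpha\rho^2 .\tag{D.1}$$

*The right inequality in (a).* Let $\psi(v)=(Kv-\log(1+Kv))/K^2$ and $\underline w_t(x)=\alpha^{*\prime}x+t\psi(|z|/t)$. With $v=|z|/t$, its gradient is $\alpha^*+Au$, where $r=|u|=v/(1+Kv)<1/K$. Take $K\ge3(C_0+1)$ so large that $\underline w_t$ is topical.

The Hessian of $\psi(|\cdot|)$ at radius $v$ lies between $(1+Kv)^{-2}I$ and $I$. Hence
$$\frac{|\chi|^2}{2t}\Big(1-2Kr-\frac{2K|\chi|}t\Big)\le\rho\le\frac{|\chi|^2}{2t}.$$
By (B.1) and (D.1),
$$\mathcal B\underline w_t\ge\underline w_t-\gamma-r^2/2-C_0r^3+c^*/t-C(r/t+t^{-2}).$$
Next, $-\partial_t\underline w_t=\int_0^rs(1-Ks)^{-1}ds\ge r^2/2+Kr^3/3$. Over $[t,t+1]$, the quantity $r$ stays above $t/(t+1)$ times its initial value. So $\underline w_{t+1}\le\underline w_t-r^2/2-Kr^3/3+Cr/t$, and
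$$\mathcal B\underline w_t\ge\underline w_{t+1}-\gamma+c^*/t+r^3-C(r/t+t^{-2})\ge\underline w_{t+1}-\gamma+c^*/t-Ct^{-3/2}.$$
We have $V_1\ge\underline w_1-C$, and by (3) each switching map costs at most $2n\varepsilon$. Induction gives
$$V_T\ge\underline w_T-\gamma T+c^*\log T-C-2n\varepsilon T .$$
Since $\underline w_T(x)\ge\alpha^{*\prime}x$, this proves (a).

*The inequality in (b).* Choose $j,k\in J$ attaining $\lambda^*$. Write $\Sigma_0=\Sigma(e_j-e_k)$ and $M_0=M(e_j-e_k)$. For $\eta>0$, let $\underline B$ be a smooth convex function on $\mathbb R$, with bounded first three derivatives, such that
$$\underline B(\omega)=-\frac{\Sigma_0}{M_0}\log\cos\frac{\pi\omega}{2+4\eta}\qquad(|\omega|\le1+\eta).$$
On this interval $\frac12\Sigma_0\underline B''-\frac12M_0(\underline B')^2=\lambda^*/(1+2\eta)^2$.

For large $\Lambda$, the function $w(x)=\alpha^{*\prime}x+\underline B((x_j-x_k)/\Lambda)$ is topical. By (B.1), (D.1) and Taylor's formula,
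$$\mathcal Bw(x)\ge w(x)-\gamma+\frac{\lambda^*}{(1+2\eta)^2\Lambda^2}-\frac C{\Lambda^3}\qquad\text{if }\operatorname{osc}x\le(1+\eta)\Lambda .$$
By (3), every point $\sigma_t(x)$ lies in this region when $\Lambda$ is large, and $w(\sigma_t(x))\ge w(x)-2n\varepsilon$. So $(\mathcal Bw)(\sigma_t(x))$ obeys the same lower bound for all $x$, with a larger $C$.

The functions $\tilde V_s=V_s\circ\sigma_{T-s-1}$ satisfy $\tilde V_0=V_0\ge w$ and $\tilde V_{s+1}=(\mathcal B\tilde V_s)\circ\sigma_{T-s-2}$. Also $V_T\ge\tilde V_{T-1}-C$. By induction,
$$V_T(\log\varphi)\ge-\gamma T+T\Big(\frac{\lambda^*}{(1+2\eta)^2\Lambda^2}-\frac C{\Lambda^3}\Big)-C .$$
Since $\eta$ is arbitrary, (b) follows. ∎
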